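# RECURRENT NEURAL NETWORKS ARE EXACT FILTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The hidden state of a recurrent neural network (RNN) is often described as a sufficient statistic of an underlying stochastic system. Approximation theorems support this picture when the system has a finite dimensional optimal filter. However, such systems are regarded as exceptional, and these theorems do not say whether a given network is the optimal filter of anything. We prove a converse. For every exponentially forgetting network with the usual analytic activations (informal),

$$\exists\ \text{Markov signal, observed in independent, nearly Gaussian noise, s.t.}\quad s_k=\mathbb E[z_k|Y_k]\quad\forall k,$$

where $s_k$ is the hidden state, $z_k$ is the signal and $Y_k$ is the observation history. Moreover, $s_k$ determines the whole posterior. This follows from a nonlinear realization theorem governed by a pointwise matrix inequality. The same theorem applies to systems that need not have a finite dimensional filter: every smooth, nondegenerate, small-noise system with a contractive extended Kalman filter is *close to a system with an exact filter of fixed dimension*. The departure from Gaussian noise can be arbitrarily small, but it is needed. Under exactly Gaussian noise, the state of a tanh network with memory is never a conditional mean.

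## 1 INTRODUCTION

An RNN compresses its past inputs into a vector. A Bayesian filter compresses past observations into a conditional distribution. To compare the two, consider

$$x_k=f(x_{k-1})+\varepsilon g(x_{k-1})w_k,\qquad y_k=h(x_k)+\varepsilon v_k, \tag{1}$$

where $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$, and $w_k,v_k$ are independent standard Gaussian vectors. Write $Y_k=(y_1,\dots,y_k)$.

Xu et al. (2019) proposed to read the hidden variables of an RNN as statistics of $p(x_k|Y_k)$. They showed that RNNs approximate the optimal filter as $k\to\infty$ if it is finite dimensional and contractive. Lo (1994) had treated finite horizons, and Bishop & Bonilla (2023) treated finite dimensional recursions that contract on average. These results leave open whether the statistical reading is ever literally true of a nonlinear network.

Classical theory suggests that it is not. The known exact filters rest on special algebraic structure (Beneš (1981), Daum (1986), Gouriéroux & Jasiak (2001), Papaspiliopoulos & Ruggiero (2014)). Necessary conditions point to exponential families (Ferrante & Runggaldier (1990)), and even the cubic sensor has no finite dimensional filter (Hazewinkel et al. (1983)). The extended Kalman filter (EKF) is accordingly analyzed as an approximation (Picard (1991)).

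We study the inverse problem, in the spirit of Kalman (1964): given a recursion, find a system for which it is optimal. Its linear Gaussian case is stochastic realization theory (Lindquist & Picci (2015)), which Desbouvries et al. (2023) used to compare linear RNNs with hidden Markov chains. Brigo (1997) constructed scalar diffusions whose filters stay in a prescribed exponential family. These are the closest precedents we know. Here an arbitrary nonlinear recursion is prescribed.

Our **contributions** are as follows.

- We prove that every slowly varying analytic recursion satisfying a contraction inequality is an exact filter (Thm. 1). The hypotheses are inequalities, so exactness survives perturbation of the recursion.
- We deduce that every stable analytic RNN is an exact filter (Thm. 2).
- We give a backward error analysis of nonlinear filtering. A smoothed, gated EKF is the exact filter of a system close to (1) (Thm. 3).
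- We show that the matrix inequality cannot be relaxed past its boundary (Thm. 4), and that Thm. 2 fails for exactly Gaussian noise (Thm. 5).

## 2 PRELIMINARY: EXACT FILTERS

We write $\varphi_\Sigma$ for the centered Gaussian density with covariance $\Sigma$, and $\|\cdot\|_1$ for the $L^1$ or total variation norm. The *tube* of radius $r$ is $\{w:|\operatorname{Im}w|<r\}$. The product $w\cdot w'$ is bilinear on complex vectors.

**Definition 1** (System). *A system consists of a transition density $M(z;z',u)$ and a noise density $\nu$. The pairs $(z_k,u_k)$ are drawn successively from $M(z_{k-1};\cdot)$, and*

$$y_k=u_k+v_k,$$

*where the $v_k$ are i.i.d. with density $\nu$ and independent of the whole chain.*

The independence is essential. Without it, the signal could contain the observations and run the network itself.

**Definition 2** (Exact Filter). *The recursion $s_k=\Psi(s_{k-1},y_k)$ is an exact filter of a system, with posteriors $\pi_s$ and forecasts $r_s$, if for every $s_0$ the choice $z_0\sim\pi_{s_0}$ gives*

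$$p(z_k|Y_k)=\pi_{s_k},\qquad p(y_k|Y_{k-1})=r_{s_{k-1}}\qquad\text{for all }k\ge1.$$

For the full state $(z_k,u_k)$, the prior is then determined by $s_{k-1}$ and the posterior by $(s_{k-1},y_k)$. The update adds $m$ statistics and the prediction removes them. No family is required to be closed under repeated updates alone.

The following criterion is an intertwining relation of the kind used by Rogers & Pitman (1981).

**Lemma 1.** *The recursion is an exact filter if and only if, for all $s$ and almost all $(z',y)$,*

$$\iint\pi_s(z)M(z;z',u)\nu(y-u)\,dz\,du=r_s(y)\,\pi_{\Psi(s,y)}(z'). \tag{2}$$

*Proof.* If $p(z_{k-1}|Y_{k-1})=\pi_s$, the left side is the conditional density of $(z_k,y_k)$. Bayes' rule and induction give sufficiency. The case $k=1$ gives necessity. $\square$

## 3 THE RNN'S ARCHITECTURE

We combine the prediction and update networks of Xu et al. (2019) into one map $\Psi$. An estimation network outputs $\Gamma(s_k)$. A forecast network $\mu$, possibly zero, predicts $y_k$ by $\mu(s_{k-1})$.

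**Definition 3.** *A map is* regular *if it extends holomorphically, with bounded derivative, to some tube. The recursion is* stable *if, for some $L\ge1$ and $\lambda_0<1$, the map $s_0\mapsto s_L$ is $\lambda_0$-Lipschitz for all inputs.*

Affine maps, tanh, sigmoid and softplus are regular, and so are compositions of regular maps. This covers networks of any width and depth. The case $L=1$ is the pointwise form of the contraction hypothesis of Xu et al. (2019).

## 4 RNN BASED FILTERS ARE EXACT

We address three questions.

1. Which recursions are optimal filters?
2. Can the corresponding system be close to one given in advance?
3. Which restrictions are necessary?

### 4.1 A CONTRACTION INEQUALITY IMPLIES EXACTNESS

Split the state as $s=(a,p)\in\mathbb R^d\times\mathbb R^l$, and write $\Psi=(\Psi^a,\Psi^p)$. The part $a$ is an estimate. The part $p$ carries covariance information and is absent if $l=0$.

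Fix an invertible $m\times m$ matrix $B$ and symmetric matrix functions $P(p)$ and $S(s)$, of sizes $d$ and $m$. Put

$$e(s,y)=B(y-\mu(s)),\qquad\Theta=(\Psi^a,e),\qquad T=\partial_{(a,y)}\Theta,\qquad P'=P(\Psi^p),$$

$$\Sigma(s,y)=\operatorname{diag}(P',S)-T\operatorname{diag}(P,I)\,T^\top. \tag{3}$$

Let $\Lambda>1$ and $\lambda=(1-\Lambda^{-2})^{1/2}$.

**Assumption 1.** *At all real points,*

$$\Lambda^{-1}I\preccurlyeq P,P',S\preccurlyeq\Lambda I,\qquad\Sigma\succcurlyeq\Lambda^{-1}I,\qquad\|\partial_a\Psi^a\|\le\lambda,\quad\|\partial_p\Psi^p\|\le\lambda.$$

**Assumption 2.** *The maps $\Psi,\mu,P,S$ extend holomorphically to the tube of radius $1/\delta$. There the following have norm at most $\delta$: the second derivatives of $\Psi$ and $e$, the first derivatives of $P$ and $S$, and the derivatives $\partial_p\Theta$ and $\partial_{(a,y)}\Psi^p$.*

For linear recursions, $\Sigma\succcurlyeq0$ is the matrix inequality of stochastic realization theory. Assumption 2 says that the recursion bends little on the scale of the noise.

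Our plan is to solve (2) for $M$ by deconvolution. The difficulty is to make the solution nonnegative, including in its far tails. This dictates the choice of densities.

Let $\xi_{j,N}$ be $N^{-1/2}$ times a sum of $N$ independent uniform points on the sphere of radius $\sqrt j$ in $\mathbb R^j$. The product formula for Bessel functions (Watson (1944), §15.41) gives

$$\mathbb E e^{\omega\cdot\xi_{j,N}}=\Phi_{j,N}(\omega\cdot\omega),\qquad\Phi_{j,N}(t)=\prod_{i\ge1}(1+c_it/N)^N,$$

where the $c_i>0$ depend only on $j$ and sum to $1/2$. For $b>0$, define densities by their characteristic functions:

$$\widehat{\kappa^P}(\alpha)=\frac1{(1+b^2|\alpha|^2)\,\Phi_{d,N^2}(\alpha\cdot P\alpha)},\qquad\widehat{q^S}(\gamma)=\frac{e^{-\gamma\cdot S\gamma/2}}{1+b|\gamma|^2},\qquad\hat\nu(\gamma)=\frac1{\Phi_{m,N}(|\gamma|^2)}. \tag{4}$$

Let $\kappa_0$ be $\kappa^I$ in dimension $l$. All four are mixtures of centered Gaussians with finite second moments. The density $\nu$ has covariance $I$. It tends to $\varphi_I$ in $L^1$ as $N\to\infty$, because its mixing variance tends to $1$.

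Take independent $\xi=\xi_{d,N^2}$, $\xi'=\xi_{l,N^2}$ and $\zeta=\xi_{m,N}$. The convolutions can be undone by imaginary shifts, as in Hirschman & Widder (1955).

**Lemma 2.** *Let $F$ be bounded and holomorphic on $\mathbb R^d+iO$, where $O$ is a convex open neighborhood of $P^{1/2}\{|\xi|\le N\sqrt d\}$. Then*

$$\kappa^P*\big[(1-b^2\Delta)\,\mathbb EF(\cdot+iP^{1/2}\xi)\big]=F.$$

*Under the corresponding hypothesis for the ball $|\zeta|\le\sqrt{mN}$, we have $\nu*\mathbb EF(\cdot+i\zeta)=F$.*

*Proof.* For $F(w)e^{-t\,w\cdot w}$ with $t>0$, take Fourier transforms and use (4). Let $t\downarrow0$, using Cauchy estimates and dominated convergence. $\square$

The key lemma gives positivity for frozen coefficients. Call constant matrices $(T,P,P',S)$ *admissible* if they satisfy the bounds of Assumption 1, with the upper left block of $T$ in place of $\partial_a\Psi^a$. They form a compact set. For $X=(X_1,X_2)\in\mathbb R^{d+m}$ put

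$$\mathcal K(X;P',S)=\kappa^{P'}(X_1)q^S(X_2),$$

$$M_T(X)=(1-b^2\Delta_{\dot a})\,\mathbb E\,\mathcal K\big(X-T(\dot a+iP^{1/2}\xi,\,i\zeta);P',S\big)\Big|_{\dot a=0}.$$

**Lemma 3.** *Fix $\eta>0$, allowing $m=0$. For all small $b$, and then all large $N$, there are $c,\varrho>0$ and a bounded integrable $W>0$ such that the following hold for all admissible matrices.*

*(i) The function $\mathcal K(X+w;\tilde P,\tilde S)$ is holomorphic in $(w,\tilde P,\tilde S)$ on the complex $\varrho$-neighborhood of*

$$\big\{(-iT(P^{1/2}\xi,\zeta),P',S):|\xi|\le N\sqrt d,\ |\zeta|\le\sqrt{mN}\big\}.$$

*There its modulus is at most $W(X)/c$, and each of its two factors has integral one.*

*(ii) $M_T\ge cW$.*

*(iii) $\int M_T=1$ and $\|M_T-\varphi_\Sigma\|_1\le\eta/2$.*

*Proof.* See Appendix A.1. $\square$

**Theorem 1.** *Given $d,l,m,\Lambda$ and $\eta>0$, there are $b,N,\delta$ such that $\|\nu-\varphi_I\|_1\le\eta$ and the following holds. Under Assumptions 1 and 2, $\Psi$ is an exact filter of a system with noise $\nu$ and positive transition density $M$, with*

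$$\pi_s(z)=\kappa^{P(p)}(z^a-a)\,\kappa_0(z^p-p),\qquad r_s(y)=|\det B|\,q^{S(s)}(e(s,y)).$$

*In particular, $\mathbb E[z_k|Y_k]=s_k$. Furthermore, for every $z$,*

$$\iint\Big|\int M(z;z',u)\,dz'^p-|\det B|\,\varphi_{\Sigma(z,u)}\big((z'^a,0)-\Theta(z,u)\big)\Big|\,dz'^a\,du\le\eta. \tag{5}$$

*Proof.* Choose $b,N$ so that $\|\nu-\varphi_I\|_1\le\eta$ and Lem. 3 holds in dimensions $(d,m)$ and $(l,0)$. In the second case we use $P=P'=I$ and a matrix $A$ of norm at most $\lambda$, and denote the resulting functions by $M_A$ and $W_0$. If $l=0$, omit these factors. Constants below do not depend on $\delta$, $B$ or the base point.

The right side of (2) is

$$J(s,y;z')=|\det B|\,\mathcal K\big((z'^a,0)-\Theta;\,P(\Psi^p),S\big)\,\kappa_0(z'^p-\Psi^p).$$

For $z=(a,p)$ define, using the principal matrix square root,

$$M(z;z',u)=(1-b^2\Delta_a)(1-b^2\Delta_p)\,\mathbb EJ\big(a+iP(p+i\xi')^{1/2}\xi,\ p+i\xi',\ u+i\zeta;\ z'\big). \tag{6}$$

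**Step 1: positivity.** Fix real $z,u,z'$. Evaluate $T,P,P',S$ and $A=\partial_p\Psi^p$ at $(z,u)$, and put

$$X=(z'^a,0)-\Theta(z,u),\qquad X'=z'^p-\Psi^p(z,u).$$

Inside the expectation in (6), add complex increments $\dot a,\dot p$ to $a,p$. Restrict them to a fixed ball, small compared with $\varrho$. The argument of $J$ stays within a constant distance of $(z,u)$. By Assumption 2 and Taylor's formula, the values of $\Theta$ and $\Psi^p$ there are

$$\Theta(z,u)+T(\dot a+iP^{1/2}\xi,\,i\zeta)+O(\delta),\qquad\Psi^p(z,u)+A(\dot p+i\xi')+O(\delta).$$

The two covariance arguments are $P'+O(\delta)$ and $S+O(\delta)$.

For small $\delta$, Lem. 3(i) therefore shows that $J$ is holomorphic and bounded in a uniform neighborhood of all points used in (6). So $M$ is well defined, and it is real by symmetry of the shifts. By Cauchy estimates, dropping the $O(\delta)$ terms changes $J$ by at most $C\delta|\det B|W(X)W_0(X')$. Cauchy estimates in $(\dot a,\dot p)$ then give

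$$M(z;z',u)=|\det B|\,\big[M_T(X)M_A(X')+O(\delta)\,W(X)W_0(X')\big]. \tag{7}$$

By Lem. 3(ii), $M>0$ for small $\delta$.

**Step 2: total mass.** The bijection $(z',u)\mapsto(X,X')$ has Jacobian $|\det B|$. The bounds above thus allow integration under the expectation and derivatives in (6). For fixed shifts, integrate $J$ first in $z'$ and then in $u$. Since $e$ is affine in $y$, Lem. 3(i) gives $1$. Hence $M(z;\cdot)$ is a probability density.

**Step 3: the filter.** Fix $s=(a,p)$. Integrate (6) against $\kappa_0(z^p-p)$, then $\kappa^{P(p)}(z^a-a)$, then $\nu(y-u)$. By Lem. 2, the first integration removes $\xi'$ and $\Delta_p$, leaving the real matrix $P(p)$. The second removes $\xi$ and $\Delta_a$, and the third removes $\zeta$. The result is $J(s,y;z')$, so Lem. 1 applies.

Finally, (5) follows from (7) and Lem. 3(iii). Here the coefficients depend on $u$, so we use the uniform form of (iii) recorded in (12). $\square$

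### 4.2 EVERY STABLE RNN IS AN OPTIMAL FILTER

**Theorem 2.** *Let $\Psi,\mu,\Gamma$ be regular, with $\Gamma$ bounded and $\Psi$ stable with $L=1$. For every $\eta>0$ there are even densities $\kappa,q,\nu$, with $\|\nu-\varphi_I\|_1\le\eta$, such that for all small $\tau>0$ some system with noise $\tau^2v_k$, $v_k\sim\nu$, has these properties:*

1. *The network is an exact filter, with $p(z_k|Y_k)=\tau^{-d}\kappa((z_k-s_k)/\tau)$.*
2. *The innovations $y_k-\mu(s_{k-1})$ are i.i.d. with density $q$.*
3. *$\Gamma(s_k)=\mathbb E[\Gamma_\tau(z_k)|Y_k]$ for a function satisfying $\sup|\Gamma_\tau-\Gamma|=O(\tau^2)$.*

*For $L>1$, the same holds for an equivalent network that also stores finitely many past states and inputs.*

*Proof.* Write $s=\tau a$ and $y=\tau^2\bar y$. Use $l=0$, $P=S=I$, $B=\tau^2I$ and

$$\Theta(a,\bar y)=\big(\tau^{-1}\Psi(\tau a,\tau^2\bar y),\ \tau^2\bar y-\mu(\tau a)\big).$$

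Then $T=\operatorname{diag}(\partial_s\Psi,0)+O(\tau)$, so Assumption 1 holds with a fixed $\Lambda$. Second derivatives are $O(\tau)$ on a tube of radius proportional to $1/\tau$. Thm. 1 gives the first two claims. For the third, Lem. 2 shows that we may take

$$\Gamma_\tau=(1-b^2\tau^2\Delta)\,\mathbb E\,\Gamma(\cdot+i\tau\xi),$$

and this is $\Gamma+O(\tau^2)$ because $\mathbb E\xi=0$.

If $L>1$, store $(s_k,\dots,s_{k-L+1})$ and $(y_k,\dots,y_{k-L+2})$, initialized by a warm-up run of the original network. Compute $s_{k+1}$ from the oldest stored state by the $L$-step map. This recursion is regular and produces the same $s_k$.

Choose $\theta<1$ with $\theta^L>\lambda_0$. For two stored configurations given the same new input, the differences satisfy

$$|\Delta s_{k+1}|^2\le\theta^{2L}|\Delta s_{k-L+1}|^2+C\sum_j|\Delta y_{k-j}|^2.$$

So for large $c$, the squared norm $\sum_j\theta^{2j}|s_{k-j}|^2+c\sum_j\theta^{2j}|y_{k-j}|^2$ contracts by the factor $(1+\theta^2)/2$. A linear change of coordinates reduces us to $L=1$. $\square$

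The innovations do not shrink with $\tau$, so the network operates in its nonlinear range. A closed-form example with moderate noise is in Appendix A.4.

### 4.3 NONLINEAR SYSTEMS ARE CLOSE TO SYSTEMS WITH EXACT FILTERS

We now start from (1). Let $\mathcal P(x;\cdot)$ be its law of $(x_k,y_k)$ given $x_{k-1}=x$.

**Definition 4.** *A system, together with an initial law and a linear function $x_k$ of $z_k$, is $\eta$-close to (1) if its noise density is within $\eta$ of $\varphi_{\varepsilon^2I}$ in $L^1$, and*

$$\sup_k\ \mathbb E\,\big\|\operatorname{Law}(x_k,y_k\,|\,z_{k-1})-\mathcal P(x_{k-1};\cdot)\big\|_1\le\eta.$$

Conditioning on $z_{k-1}$ here is the same as conditioning on the entire past.

Put $Q=gg^\top$. At an estimate $x$ with covariance $\varepsilon^2C$, the EKF uses

$$F=Df(x),\qquad H=Dh(f(x)),\qquad C^-=FCF^\top+Q(x),$$

$$S_0=HC^-H^\top+I,\qquad K=C^-H^\top S_0^{-1},\qquad C^+=(I-KH)C^-.$$

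**Assumption 3.** *The functions $Df,Dh,Q$ are bounded with two bounded continuous derivatives, and $Q\succcurlyeq q_0I$ for some $q_0>0$.*

**Assumption 4.** *There are a compact convex set $\mathcal C$ of positive definite matrices, a compact subset $\mathcal C_0$ of its interior, a constant gain $K_0$ and $\lambda_0\in(0,1)$ such that, for all $x$ and $C\in\mathcal C$,*

$$C^+\in\mathcal C_0,\qquad\|(I-KH)F\|\le\lambda_0,\qquad\|(I-K_0H)F\|\le\lambda_0.$$

For example, Assumption 4 holds with $K_0=I$ if $h(x)=x$ and $\sup\|Df\|<1+q_0$. The signal may be unstable or chaotic.

**Theorem 3.** *Under Assumptions 3 and 4, for every $\eta>0$ and all sufficiently small $\varepsilon$, some system $\eta$-close to (1) has an exact filter of dimension*

$$n+\frac{n(n+1)}2+1.$$

*Its conditional mean follows the EKF update, up to $o(\varepsilon)$, whenever the innovation has norm at most $\varepsilon^{7/8}$.*

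*Proof.* Fix a small $\theta>0$. All $o(1)$ terms refer to $\varepsilon\to0$ and are uniform in the state and input. Measure $y$ in units of $\varepsilon$. Put $x=\varepsilon a$, $\mu=h(f(x))/\varepsilon$, $B=I$ and $e=y-\mu$.

**Step 1: the recursion.** Take a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put

$$\rho=\varepsilon^{-1/8},\qquad\chi=\chi_0(\log|e|/\log\rho),\qquad K_\chi=\chi K+(1-\chi)K_0.$$

With constants $c_1,c_2$ chosen below, define

$$a'=f(x)/\varepsilon+K_\chi e,\qquad C'=C^+,\qquad t'=\lambda_0t+\theta+c_2(1-\chi), \tag{8}$$

$$P=C+tI,\qquad S=S_0+(\theta+c_1t)I,\qquad p=(\varepsilon^{-1/2}C,\ \varepsilon^{-1/16}t).$$

The scalar $t$ inflates the covariance after an outlier. The coordinate $C$ carries the Frobenius norm.

To define these maps for all $p$, first clip $C$ to $\mathcal C$ and $t$ to $[0,t_*]$, where $t_*=(\theta+c_2+1)/(1-\lambda_0)$. For clipping, use the nearest-point projections convolved with narrow even bump functions. These are smooth and 1-Lipschitz. They are the identity near $\mathcal C_0$ and $[\theta,t_*-1]$, which contain all values of $C'$ and $t'$.

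**Step 2: derivatives.** The map $e\mapsto\chi e$ is $O(\rho^2)$, with first derivative $\chi I+O(1/\log\rho)$ and second derivative $O(1/\rho)$. Thus

$$\partial_p\Theta=O(\varepsilon^{1/2}\rho^2),\qquad\partial_{(a,y)}\Psi^p=O(\varepsilon^{1/2}+\varepsilon^{-1/16}\rho^{-1}).$$

By the chain rule, all derivatives listed in Assumption 2 are $O(\varepsilon^{1/16})$ at real points.

The derivative of $C\mapsto C^+$ is $\dot C\mapsto(I-KH)F\dot CF^\top(I-KH)^\top$. Hence $\|\partial_p\Psi^p\|\le\lambda_0$. Also $T=T^\chi+o(1)$, where

$$T^\chi=\begin{pmatrix}(I-K_\chi H)F&K_\chi\\-HF&I\end{pmatrix}.$$

Its upper left block has norm at most $\lambda_0$ by convexity.

**Step 3: the matrix inequality.** Let $T_1$ be the first block column of $T^\chi$. By the elementary bound (10), $T_1T_1^\top\preccurlyeq D:=\operatorname{diag}(\lambda_0I,c_1I)$ with $c_1=\sup\|HF\|^2/(1-\lambda_0)$. Put

$$\Sigma^\chi=\operatorname{diag}(C^+,S_0)-T^\chi\operatorname{diag}(C,I)(T^\chi)^\top.$$

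Then

$$\Sigma=\Sigma^\chi+t(D-T_1T_1^\top)+\theta I+\operatorname{diag}(c_2(1-\chi)I,0)+o(1). \tag{9}$$

In a linear Kalman step, the new error and the innovation are uncorrelated, with covariances $C^+$ and $S_0$. Subtracting the contributions of the old error and the observation noise gives

$$\Sigma^1=\operatorname{Cov}\big((I-KH)gw,\,-Hgw\big)\succcurlyeq0.$$

The difference $\Sigma^\chi-\Sigma^1$ is $O(1-\chi)$, and its lower right block is zero. By Young's inequality, a large $c_2=c_2(\theta)$ makes (9) at least $(\theta/2-o(1))I$. So Assumption 1 holds, with a uniform margin, for some $\Lambda(\theta)$.

**Step 4: smoothing.** Take $\delta$ from Thm. 1 for this $\Lambda$ and accuracy $\theta$. Convolve $\Psi,\mu,P,S$ with Gaussians of covariance $\delta^{-2}I$. The results are entire. On the tube of radius $1/\delta$, each derivative is bounded by $e^{1/2}$ times its former real supremum. At real points, $\Psi,\mu,D\Psi,D\mu,P,S$ change by $o(1)$, by Step 2.

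Both assumptions therefore hold for small $\varepsilon$. Apply Thm. 1, start from $C_0\in\mathcal C_0$ and $t_0=\theta$, and put $x_k=\varepsilon z_k^a$. The claims about the filter follow from (8).

**Step 5: closeness.** The innovations have conditional densities $q^S$, with second moments bounded independently of $\varepsilon$ and $k$. Hence $\mathbb P(\chi<1)=o(1)$, and (8) gives $\mathbb Et_k\le\theta/(1-\lambda_0)+o(1)$. The clipped $t$-coordinate of $z_k$ differs from $t_k$ by $O(\varepsilon^{1/16})$ in mean. It is therefore at most $\sqrt\theta$, except with probability $O(\sqrt\theta)+o(1)$.

Fix such a value of $z$, and put $x=\varepsilon z^a$ and $e=u-\mu(z)$. For bounded $e$ we have $\chi=1$ and $\Psi^a=f(x)/\varepsilon+Ke+o(1)$. By (9), $\Sigma(z,u)=\Sigma_*+o(1)$ there, where $\Sigma_*=\Sigma^1+O(\sqrt\theta)$ is independent of $u$ and $\Sigma_*\succcurlyeq\theta I$.

By (5) and tightness of the Gaussian, the law of $(z'^a-f(x)/\varepsilon-Ke,\,-e)$ is within $2\theta+o(1)$ of $\varphi_{\Sigma_*}$. Undo this linear change of variables and add the observation noise. It follows that

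$$\big(z'^a-f(x)/\varepsilon,\ \ y-h(f(x))/\varepsilon\big)$$

has law within $O(\sqrt\theta)+o(1)$ of that of $(gw,Hgw+v)$. We used that the latter Gaussian has uniformly positive definite covariance.

Under (1), the corresponding vector is $(gw,Hgw+O(\varepsilon|w|^2)+v)$. Conditioning on $w$ shows that its law is within $o(1)$ of the same Gaussian. Choose $\theta$ small and then $\varepsilon$ small. $\square$

Discretizing a bounded signal also gives a nearby finite dimensional filter, but its dimension diverges as the mesh is refined. In Thm. 3 the dimension depends on neither $\eta$ nor $\varepsilon$. For linear systems, small noise is not needed.

**Corollary 1.** *Let (1) be linear, with constant $Q\succ0$ and a steady-state Kalman recursion $\Psi_0$. For every $\eta>0$ there is $\delta>0$ such that, whenever $\Psi-\Psi_0$ is holomorphic and bounded by $\delta$ on the tube of radius $1/\delta$, $\Psi$ is an exact filter of a system $\eta$-close to (1).*

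*Proof.* Choose coordinates in which $\varepsilon=1$ and $C=I$. The identity $C=(I-KH)C^-(I-KH)^\top+KK^\top$ gives $\|(I-KH)F\|\le\lambda_0$ for some $\lambda_0<1$. Use Steps 3 and 5 above with $l=0$, $\chi=1$ and $t=\theta/(1-\lambda_0)$. By Cauchy estimates, the perturbation contributes $o(1)$ as $\delta\to0$, and Assumption 2 holds. $\square$

Thus the Kalman filter is an interior point of an infinite dimensional family of exact filters.

### 4.4 THE RESTRICTIONS ARE NEEDED

First, no other choice of densities can relax the matrix inequality past its boundary at the forecast points.

**Theorem 4.** *Let $\Psi,\mu$ be $C^1$, and let $\kappa,q,\nu$ be any centered densities with covariances $P,S,I$. Suppose that, for arbitrarily small $\varepsilon$, $\Psi$ is an exact filter with noise $\varepsilon v$, posteriors $\operatorname{Law}(s+\varepsilon\xi)$ and forecasts $\operatorname{Law}(\mu(s)+\varepsilon e)$, where $v\sim\nu$, $\xi\sim\kappa$ and $e\sim q$. Then (3), with $l=0$ and $B=I$, satisfies $\Sigma(s,\mu(s))\succcurlyeq0$ for all $s$.*

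*Proof.* See Appendix A.2. $\square$

Second, $\eta=0$ is impossible in Thm. 2, even for non-Markov signals of any dimension.

**Theorem 5.** *Let $y_j=u_j+v_j$, where the $v_j$ are i.i.d. nondegenerate Gaussian and independent of an arbitrary process $(z_j,u_j)$.*

*(a) Suppose $\Psi$ is Lipschitz and $z_k-s_k$ is independent of $Y_k$. Then $s_k$ is an affine function of $Y_k$.*

*(b) Suppose $s_k=\tanh(As_{k-1}+Vy_k+c)$ equals $\mathbb E[z_k|Y_k]$ for every $k\ge1$, with $z_k$ integrable. Then each $s_k$ depends only on $y_k$.*

*Proof.* See Appendix A.3. $\square$

## 5 CONCLUSION

Every stable regular RNN is the exact Bayesian filter of a Markov signal in independent noise. Systems with exact filters of fixed dimension also lie close to a broad class of nonlinear small-noise systems.

Our noise thresholds are not optimized, and closeness is measured per transition rather than over infinite paths. It remains open to find the largest noise level for which a given network is exact, and to replace Assumption 4 by detectability.

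## A APPENDIX

### A.1 PROOF OF LEMMA 3

The lemma is a robust form of operator decomposability (Urbanik (1972)). The rational factors in (4) supply exponential tails, which will dominate the errors made by the nearly Gaussian factors. All estimates are uniform over admissible matrices.

Let $G$ be the probability law with characteristic function $(1+b^2|\alpha|^2)^{-1}(1+b|\gamma|^2)^{-1}$. Let $T_1$ be the first block column of $T$, with blocks $T_{11},T_{21}$. Since $\|T_{11}\|\le\lambda$, convexity of the square gives

$$T_1T_1^\top\preccurlyeq\operatorname{diag}\Big(\lambda I,\ \frac{\|T_{21}\|^2}{1-\lambda}I\Big). \tag{10}$$

Admissibility also gives

$$T\operatorname{diag}(P,I)T^\top\preccurlyeq\lambda^2\operatorname{diag}(P',S). \tag{11}$$

**Step 1: positivity at $N=\infty$.** Put $U=G*\varphi_\Sigma$ and $\mathcal L=1-b^2\operatorname{tr}(T_1T_1^\top\nabla^2)$. Let $\Delta_1,\Delta_2$ be the Laplacians in the two blocks. Applying $1-b^2\Delta_1$ or $1-b\Delta_2$ to $U$ removes one factor of $G$ and leaves a density. Hence

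$$b^2\Delta_1U\le U,\qquad b\Delta_2U\le U.$$

The identity $\nabla^2\varphi_\Sigma=(\Sigma^{-1}XX^\top\Sigma^{-1}-\Sigma^{-1})\varphi_\Sigma$ gives $\nabla^2U+\Lambda UI\succcurlyeq0$. Taking the trace of this matrix against (10) yields

$$b^2\operatorname{tr}(T_1T_1^\top\nabla^2U)\le b^2\lambda(\Delta_1U+d\Lambda U)+Cb^2(\Delta_2U+m\Lambda U)\le(\lambda+C'b)U.$$

So $\mathcal LU\ge\frac{1-\lambda}2U$ for small $b$. Fix such a $b$.

By Cauchy–Schwarz, $|\nabla U|^2\le U(\Delta U+U\operatorname{tr}\Sigma^{-1})$. Thus $|\nabla\log U|\le\ell-1$ for a constant $\ell=\ell(b)$. Define $W=G*e^{-\ell|\cdot|}$, which is positive, bounded and integrable. Since $e^{-\ell|\cdot|}\le C\varphi_\Sigma*e^{-\ell|\cdot|}$,

$$W\le C\,U*e^{-\ell|\cdot|}\le C'U.$$

Therefore $\mathcal LU\ge c_0W$, with $c_0>0$ independent of $N$.

**Step 2: holomorphic extension.** Write $\mathcal K=G*\mathcal K_0$, where

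$$\hat{\mathcal K}_0(\alpha,\gamma)=e^{-\gamma\cdot\tilde S\gamma/2}\big/\Phi_{d,N^2}(\alpha\cdot\tilde P\alpha).$$

By (11), the first block $w_1$ of a shift in (i) satisfies, for large $N$,

$$|P'^{-1/2}w_1|\le\lambda\sqrt{dN^2+mN}\le\tfrac{1+\lambda}2N\sqrt d.$$

On the other hand, $\log\Phi_{d,N^2}(t)\sim N\sqrt{dt}$ as $t\to\infty$. The product formula gives $|\Phi_{d,N^2}(t)|\ge\Phi_{d,N^2}(\operatorname{Re}t)>0$ when $\operatorname{Re}t>-N^2/\max c_i$. For $|\operatorname{Im}\alpha|\le\ell$ and $\|\tilde P-P'\|\le\varrho\le1$,

$$\operatorname{Re}(\alpha\cdot\tilde P\alpha)\ge(1-\Lambda\varrho)|P'^{1/2}\operatorname{Re}\alpha|^2-(\Lambda+1)\ell^2.$$

Hence, for large $N$ and small $\varrho$, the Fourier integrand defining $\mathcal K_0(\cdot+w)$ is holomorphic and decays exponentially on the tube of radius $\ell$. Shifting the contour gives $|\mathcal K_0(X+w)|\le C_Ne^{-\ell|X|}$. Convolving with $G$ gives the bound in (i). The integrals are found by evaluating Fourier transforms at zero.

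**Step 3: finite $N$.** For $\omega=(\alpha,\gamma)$ write $T^\top\omega=(\omega_1,\omega_2)$, and put

$$t_1=\omega_1\cdot P\omega_1,\quad t_2=\omega_2\cdot\omega_2,\quad t_3=\alpha\cdot P'\alpha,\quad t_4=\gamma\cdot S\gamma.$$

Then $M_T=\mathcal L(G*R_N)$, where

$$\hat R_N(\omega)=\frac{\Phi_{d,N^2}(t_1)\,\Phi_{m,N}(t_2)}{\Phi_{d,N^2}(t_3)\,e^{t_4/2}}\longrightarrow e^{-\omega\cdot\Sigma\omega/2}$$

locally uniformly in complex $\omega$. We need a bound independent of $N$.

Let $\psi=\log\Phi_{d,1}$ and $\psi_N(t)=N^2\psi(t/N^2)$. The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi'(0)=1/2$. Also $r\mapsto\psi(r^2)$ is convex, being a log moment generating function.

For real $\omega$ put $t=t_3+t_4$. By (11), $t_1+t_2\le\lambda^2t$. The logarithm of the denominator is at least $\psi_N(t)$. Choose $t_0>0$ with $\psi(t)\ge\lambda t/2$ on $[0,t_0]$.

- If $t\le t_0N^2$, the logarithm of the numerator is at most $\lambda^2t/2\le\lambda\psi_N(t)$.
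- If $t>t_0N^2$, convexity gives $\psi_N(t_1)\le\lambda\psi_N(t)$ and $\psi_N(t)\ge cN\sqrt t$. For large $N$, it follows that $\log\Phi_{m,N}(t_2)\le\sqrt{mNt}\le\frac{1-\lambda}2\psi_N(t)$.

Since $\psi_N\ge\psi$, both cases give

$$|\hat R_N(\omega)|\le e^{-(1-\lambda)\psi(t)/2}\le Ce^{-c|\omega|}.$$

For a complex vector $w$ with $|\operatorname{Im}w|\le r$, and $0<\beta\le1/(2r^2)$,

$$1-\beta r^2\le\frac{|1+\beta\,w\cdot w|}{1+\beta|\operatorname{Re}w|^2}\le1+\beta r^2.$$

Multiply these bounds over the product formula. For large $N$, an imaginary part of size $r$ changes the modulus of each $\Phi$ by a factor between $e^{-r^2}$ and $e^{r^2}$. The Gaussian factor behaves likewise. So the bound on $\hat R_N$ persists, with another constant, for $|\operatorname{Im}\omega|\le\ell$.

By a contour shift and dominated convergence, $R_N-\varphi_\Sigma$ and its first two derivatives are $o(1)e^{-\ell|X|}$ as $N\to\infty$. Thus $|M_T-\mathcal LU|\le o(1)W$, and Step 1 proves (ii).

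**Step 4: the Gaussian limit.** The first two derivatives of all admissible $\varphi_\Sigma$ have a common integrable bound, and $G$ has first absolute moment $O(\sqrt b)$. Consequently, with the supremum taken over all admissible matrices,

$$\int\sup|M_T(X)-\varphi_\Sigma(X)|\,dX\le C\sqrt b+o(1)\le\eta/2 \tag{12}$$

for small $b$ and then large $N$. Since $\hat M_T(0)=1$, this proves (iii). $\square$

### A.2 PROOF OF THEOREM 4

We use the flat prior argument associated with the convolution theorem of Hájek (1970). Fix $s_*$ and draw $s=s_*+\varepsilon rZ$, with $Z$ standard Gaussian. Put $z=s+\varepsilon\xi$ with $\xi\sim\kappa$ independent, draw $(z',u)$ from $M(z;\cdot)$, and put $y=u+\varepsilon v$.

By (2), the vector $((z',0)-\Theta(s,y))/\varepsilon$ has the law of $(\xi',-e)$, with $\xi'\sim\kappa$ and $e\sim q$ independent. For fixed $r$ and $\varepsilon\to0$, Taylor's formula writes this vector as

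$$X+T(\xi,-v)+o_{\mathbb P}(1),\qquad X=\big((z',0)-\Theta(z,u)\big)/\varepsilon,$$

where $T$ is evaluated at $(s_*,\mu(s_*))$.

The total variation distance between the laws of $(rZ+\xi,\xi)$ and $(rZ,\xi)$ tends to zero as $r\to\infty$. The vector $X$ is generated from $z$ alone. So the law of $(X,\xi,v)$ is close to a product law, uniformly in $\varepsilon$. Letting $\varepsilon\to0$ and then $r\to\infty$ gives

$$|\hat\kappa(\alpha)\hat q(\gamma)|\le|\hat\kappa(\omega_1)\hat\nu(\omega_2)|,\qquad(\omega_1,\omega_2)=T^\top(\alpha,\gamma).$$

Expanding to second order at zero yields $\Sigma\succcurlyeq0$. $\square$

### A.3 PROOF OF THEOREM 5

Normalize the noise to be standard, and write $\mathbf u=(u_1,\dots,u_k)$. For an integrable function $Z$ of the signal, put

$$E_Z(w)=\mathbb E\big[Z\exp(w\cdot\mathbf u-|\mathbf u|^2/2)\big].$$

This is entire and bounded by $\mathbb E|Z|\,e^{|w|^2/2}$. Bayes' formula gives $\mathbb E[Z|Y_k]=E_Z(Y_k)/E_1(Y_k)$. Since $Y_k$ has a positive density, almost sure identities between continuous functions of $Y_k$ hold everywhere.

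**(a)** Restrict to a real affine line in observation space and its complexification. Let $\sigma$ be coordinate $j$ of $s_k$ on this line. Take $Z=e^{itz_{k,j}}$, and let $\phi$ be the characteristic function of $z_{k,j}-s_{k,j}$. For small real $t\ne0$, the meromorphic function $G_t=E_Z/(\phi(t)E_1)$ equals $e^{it\sigma}$ on the real axis.

Thus $G_t'/(tG_t)$ does not depend on $t$. The residues of $G_t'/G_t$ are integers proportional to $t$, so they vanish. Hence $E_Z$ and $E_1$ have the same zeros, with multiplicity. By Hadamard's factorization theorem, $G_t$ is the exponential of a polynomial. So $\sigma$ is a polynomial, and it is affine because it is Lipschitz. This holds on every line, which proves (a).

**(b)** Vary $y_k$ along a line with parameter $w$, fixing all other observations. A coordinate of $s_{k+1}$ has the form $\tanh\sigma(w)$, where

$$\sigma(w)=a_0+\sum_ja_j\tanh(\beta_jw+\gamma_j).$$

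Suppose $\sigma$ is not constant. By oddness and merging terms, we may assume $a_j\ne0$, $\beta_j>0$ and distinct pairs $(\beta_j,\gamma_j)$. A term with largest $\beta_j$ has a pole at $(i\pi/2-\gamma_j)/\beta_j$, which no other term shares.

The poles of $\tanh\sigma$ accumulate at this point. But a conditional mean is a ratio of entire functions, a contradiction. Therefore $As_k$ does not depend on $y_k$, for any $k$. By induction, $As_k$ is deterministic and $s_{k+1}$ depends only on $y_{k+1}$. $\square$

### A.4 A CLOSED-FORM EXAMPLE

Let $\kappa_\tau(x)=(2\tau)^{-1}\operatorname{sech}(\pi x/2\tau)$, whose characteristic function is $1/\cosh(\tau\omega)$. Take $\Psi(s,y)=\tanh(as+\beta y)$, posteriors $\kappa_\tau(\cdot-s)$, forecasts $\kappa_r$ and noise $\kappa_\sigma$. The analogue of (6) is

$$M(z;z',u)=\frac14\sum_{j,j'=\pm1}\kappa_r(u+ij\sigma)\,\kappa_\tau\big(z'-\Psi(z+ij'\tau,\,u+ij\sigma)\big).$$

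For $|\theta|<\pi/2$, we have $|\arg\cosh(x+i\theta)|\le|\theta|$ and $|\operatorname{Im}\tanh(x+i\theta)|\le\tan|\theta|$. So every summand has positive real part if $|a|\tau+|\beta|\sigma<\pi/2$ and

$$\frac{\tan(|a|\tau+|\beta|\sigma)}\tau+\frac\sigma r<1.$$

The summands come in conjugate pairs, so $M>0$. Its total mass is one by a contour shift, and (2) follows as in Lem. 2.

For example, take $a=\tau=0.5$, $\beta=\sigma=0.3$ and $r=1.5$. This tanh neuron is an exact optimal filter, and the noise has one fifth of the standard deviation of the observations.
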